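# Pathwidth and the Predictive Value of Occam Algorithms in the Markovian Learning Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The simplest rule of induction is to keep a short hypothesis until an example refutes it, and then to adopt another short hypothesis that fits everything seen so far. We call any learner of this kind an Occam algorithm. When the examples are independent, as in Valiant's model [Va], the rule predicts well [BEHW].

Aldous and Vazirani [AV] asked whether it still does so when the examples sit on the vertices of a large weighted graph and are met along a random walk. They studied the learner that always takes the first consistent hypothesis in a fixed list. They conjectured that it makes about $\sqrt t$ mistakes in $t$ steps, however slowly the walk mixes, and they proved this for nested hypotheses. They hoped to conclude that whatever is learnable in Valiant's model is learnable in theirs. They also proposed studying environments restricted by degree or by topology.

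In this paper we determine which restrictions of this kind make Occam algorithms good predictors. The deciding parameter is pathwidth. Our main theorem says that on a graph of bounded pathwidth, with arbitrary edge weights and an arbitrary finite list of hypotheses, every Occam algorithm makes at most $\sqrt t$ expected mistakes, up to polylogarithmic factors. Consequently every class that is efficiently learnable in Valiant's model is efficiently learnable on such graphs. In the other direction, we construct weighted trees of maximum degree 3 on which the learner of [AV] errs at a constant rate. Thus bounded degree, planarity and acyclicity together do not suffice for their conjecture.

These results yield a classification. Take any family of graphs closed under topological minors, and allow arbitrary weights. Let the description length of the hypotheses and the logarithm of the size of the environment be bounded by a sufficiently large power of $\log t$. Then, up to polylogarithmic factors, the worst-case number of mistakes is

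- $1$, if the family omits some path;
- $\sqrt t$, if it contains every path but omits some tree of maximum degree at most 3;
- $t$, otherwise.

The main theorem rests on a fact about random walks. Cut a walk of length $t$ into consecutive pieces so that each vertex is visited in only polylogarithmically many pieces. On a weighted graph of bounded pathwidth, with high probability there can be at most about $\sqrt t$ pieces, even if the cuts are chosen with hindsight. To prove this, we use an electrical flow to find a set of vertices that is one-dimensional in the resistance metric and whose removal lowers the pathwidth.

The closest earlier result is the nested case in [AV]. Other work on learning from dependent examples assumes a spectral gap [Ga], a particular walk and concept class [BFH, BMOS], conditional distributions of bounded density with respect to one measure [BRS], or a simulator for the process [VSGR]. Our upper bound uses none of these assumptions. It is weaker than the form conjectured in [AV] in its logarithmic factors, which include the logarithm of the number of vertices and are raised to a power proportional to the pathwidth.

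## 2 Problem Statement

An *environment* is a connected graph $G$ on $[N]$ with positive symmetric edge weights $c_{xy}$. Loops are allowed, and are ignored when we speak of the shape of $G$. Put $c_x=\sum_y c_{xy}$. The walk $(X_s)$ moves from $x$ to $y$ with probability $c_{xy}/c_x$. Its stationary probabilities $\pi_x$ are proportional to $c_x$.

As in [AV], we identify a hypothesis with the set of vertices whose examples it classifies correctly. The hypotheses then form a list $A_1,\dots,A_k\subseteq[N]$, with target $A_k=[N]$. Their shortness is measured by $\log k$.

An *Occam algorithm* holds at time $s$ an index $Z_s$, determined by $X_0,\dots,X_s$ and its own coin tosses, subject to two rules:

1. $X_0,\dots,X_s\in A_{Z_s}$.
2. $Z_s=Z_{s-1}$ whenever $X_s\in A_{Z_{s-1}}$.

Time $s\ge1$ is a *mistake* if $X_s\notin A_{Z_{s-1}}$. The *strict* Occam algorithm takes the least index allowed by rule 1. The conjecture of [AV] is that, started at $i$, it makes $O(\sqrt t\,\log k\,\log(1/\pi_i))$ expected mistakes in $t$ steps. We collect all the logarithms in one parameter,
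$$\Lambda=2+\log(ktN/\pi_i).$$

A *path decomposition* of $G$ is a sequence of vertex sets, called bags, such that each edge lies within a bag and each vertex belongs to a nonempty interval of bags. The *pathwidth* is the least $w$ for which there is a decomposition with all bags of size at most $w+1$.

**Examples:** A line has pathwidth 1. Start the simple random walk in the middle of a line with $2t+1$ vertices, and list the balls around the start by increasing radius. The strict algorithm then makes $\Theta(\sqrt t)$ expected mistakes [AV].

A star also has pathwidth 1. At alternate steps its walk produces independent leaves from an arbitrary distribution, so Valiant's model is included.

A $w\times m$ grid has pathwidth at most $w$. A tree has pathwidth at most $\log_2N$, and complete binary trees have unbounded pathwidth.

**Notation:** $P_x$ and $E_x$ refer to the walk started at $x$, and $T_H=\min\{s\ge0:X_s\in H\}$. The letter $C$ denotes an absolute constant that may change from line to line. We write $R(x,y)$ for effective resistance, which is a metric, and $B(x,r)$ for its closed balls. The energy of a function is $\mathcal E(f)=\sum_{\{x,y\}}c_{xy}(f(x)-f(y))^2$. We use standard electrical network theory [LP, Chapters 2 and 3] and the following two facts.

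**(V)** If $V$ is the voltage of a unit current between two vertices, then $|V(x)-V(y)|\le R(x,y)$ for all $x,y$. This follows from reciprocity and the maximum principle.

**(M)** Let $\xi_j$ be adapted $0/1$ variables with conditional means $a_j$ given the past. Each of the inequalities
$$\sum_{j\le m}\xi_j\le2\sum_{j\le m}a_j+2L,\qquad \sum_{j\le m}a_j\le2\sum_{j\le m}\xi_j+2L$$
holds for all $m$ simultaneously with probability at least $1-e^{-L}$. This follows from the maximal inequality for the supermartingales $\prod2^{\xi_j}e^{-a_j}$ and $\prod2^{-\xi_j}e^{a_j/2}$.

## 3 Main Theorem

**Theorem 1:** If $G$ has pathwidth at most $w$, then for all weights, all lists, all Occam algorithms, and all $i$ and $t\ge1$,
$$E_i[\text{number of mistakes in }t\text{ steps}]\le\sqrt t\,\big((w+1)\Lambda\big)^{C(w+1)}.$$

We first remove the learner from the problem. An *$n$-division* of a finite walk is a partition of its times into intervals, called *phases*, such that no vertex is visited in more than $n$ phases. Let $\varphi_n$ of a walk be the largest number of phases in an $n$-division of it.

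**Lemma 1:** In any environment, start a new phase at each mistake. With probability at least $1-1/t$, this gives an $n$-division of $X_0,\dots,X_t$ with $n=\lceil C\Lambda^2\rceil$.

Call an environment *$L$-tame* if $\sum_xc_x\le1$ and every edge other than a loop has weight at least $e^{-L}$.

**Lemma 2:** There is an absolute constant $C_0$ with the following property. Let $n\ge1$, $T\ge2$ and $L\ge1+\log T$, and put
$$D_w=n\big(C_0\,n\,(w+1)^9L^5\big)^w.$$
In an $L$-tame environment of pathwidth at most $w$, from any start, with probability at least $1-(5T^2)^we^{-L}$,
$$\varphi_n(X_0,\dots,X_{\ell-1})\le D_w\sqrt\ell\quad\text{for all }1\le\ell\le T.$$

To deduce the theorem, scale the weights so that $c_x=\pi_x$. Since $P_i[X_s=x]\le\pi_x/\pi_i$, any given step goes from $x$ to $y$ with probability at most $c_{xy}/\pi_i$. So with probability at least $1-1/t$, the first $t$ steps use no edge of weight below $\pi_i/(tN)^2$. Replace each such non-loop edge by loops of the same weight at its ends, and keep the component of $i$. The new walk can be coupled to agree with the old one until a replaced edge is used.

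Apply Lemma 2 to the new walk, with $T=t+1$, with $n$ from Lemma 1, and with $L=C(w+1)\Lambda$. For large $C$ the environment is $L$-tame and the failure probability is at most $1/t$. There are never more than $t$ mistakes, so their expected number is at most $D_w\sqrt{t+1}+3$. This gives Theorem 1.

**Proof of Lemma 1:** We apply the argument of [BEHW] to excursions. Fix a vertex $u$, visited at times $S_1<S_2<\cdots$. The excursions over the intervals $(S_j,S_{j+1}]$ are independent and identically distributed. Let $p_v$ be the probability that an excursion contains a vertex outside $A_v$.

If $p_v>0$, the first $\lceil\Lambda/p_v\rceil$ excursions all stay in $A_v$ with probability at most $e^{-\Lambda}$. So, outside an event of probability $ke^{-\Lambda}$, rule 1 gives $p_{Z_{S_j}}\le\Lambda/(j-1)$ for all $j\ge2$.

By rule 2, excursion $j$ contains a mistake exactly when it leaves $A_{Z_{S_j}}$. The conditional probability of this is $p_{Z_{S_j}}$. By (M), outside a further event of probability $e^{-\Lambda}$, at most
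$$2\big(1+\Lambda(1+\log t)\big)+2\Lambda$$
of the first $t$ excursions contain mistakes. If $u$ is visited in $r$ phases, at least $r-1$ of these excursions contain mistakes. The total failure probability over all $u$ is at most $N(k+1)e^{-\Lambda}\le1/t$. ∎

The proof of Lemma 2 needs a definition and two more lemmas.

**Definition:** Let $K\ge1$. A nonempty set $Q$ of vertices is *$K$-linear* if, for every vertex $x$ and all $0<\varepsilon\le r$, any subset of $Q\cap B(x,r)$ with mutual distances greater than $\varepsilon$ has at most $Kr/\varepsilon$ points.

**Lemma 3 (Flow Lemma):** If $G$ has pathwidth at most $w$, where $w\ge1$, then there is a $10(w+1)^3$-linear set $Q$ such that each component of $G-Q$ has pathwidth at most $w-1$.

For a function $a$ on the vertices and an interval $I$ of times, write $a(I)=\sum_{s\in I}a(X_s)$. We think of $a$ as a clock. The next lemma provides a set of *hubs* that the walk hits often, by this clock, while discovering new hubs only at a diffusive rate.

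**Lemma 4 (Hub Lemma):** Let the environment be $L$-tame, with $L\ge1$. Let $Q$ be $K$-linear, and let $a:[N]\to[0,1]$ vanish off $Q$. There is a nonempty $H\subseteq Q$ such that, for every start and every $m\ge1$, each of the following holds with probability at least $1-e^{-L}$:

(a) $a[0,T_H)\le12L$;

(b) at most $CK^3L^2\sqrt m$ vertices $h\in H$ have $a[0,T_h)\le m$.

**Proof of Lemma 2:** We use induction on $w$. If $w=0$ there is only one vertex, so $\varphi_n\le n$. For $w\ge1$, take $Q$ from Lemma 3 and put $K=10(w+1)^3$.

*The walk off $Q$.* In a component of $G-Q$, turn the edges leading to $Q$ into loops. The result is $L$-tame, and its walk can be coupled with ours until ours hits $Q$. Apply the induction hypothesis at each starting time before $T$. Except with probability $T(5T^2)^{w-1}e^{-L}$, we obtain:

(E0) Every segment of $X_0,\dots,X_{T-1}$ that avoids $Q$ and has $\ell'$ terms satisfies $\varphi_n\le D_{w-1}\sqrt{\ell'}$.

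*One clock for each length.* Fix a power of two $\tau\le T$. Let $\xi_s$ be the indicator that $X_s\in Q$ and $X_{s+1},\dots,X_{s+\tau-1}\notin Q$, and write $\xi(I)=\sum_{s\in I}\xi_s$. Put $a(x)=P_x[\xi_0=1]$, and let $H$ be the hub set for this clock.

Whether $\xi_s=1$ at a visit to $Q$ is known by the next visit. So (M) applies along the successive visits to $Q$ after any fixed time. Combining this with Lemma 4 and the Markov property, the following hold except with probability $4Te^{-L}$:

(E1) For every interval $I\subseteq[0,T)$, we have $\xi(I)\le2a(I)+2L$ and $a(I)\le2\xi(I)+2L$.

(E2) For every interval $I\subseteq[0,T)$ during which the walk avoids $H$, we have $a(I)\le12L$.

(E3) Statement (b) holds for $m=1,\dots,T$.

There are at most $T$ values of $\tau$, so all these events hold together except with probability $(5T^2)^we^{-L}$. Assume that they hold. The rest of the argument is deterministic.

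*Counting phases.* Fix $\ell\le T$ and an $n$-division of $X_0,\dots,X_{\ell-1}$. Call $s$ a *break* if $s$ and $s+1$ lie in different phases. Split $[0,\ell)$ into *legs* by starting a new leg at every visit to $Q$. By (E0), a leg of length $\ell'$ contains at most
$$1+D_{w-1}\sqrt{\ell'}\le2D_{w-1}\sqrt{\ell'}\tag{1}$$
breaks.

Fix a power of two $\tau\le\ell$, with its $\xi$, $a$ and $H$. We count the legs that begin in $Q$, have length in $[\tau,2\tau)$, and contain a break. Each begins at a time $s$ with $\xi_s=1$.

Such times are at least $\tau$ apart, so $\xi[0,\ell)\le2\ell/\tau$. By (E1), $a[0,\ell)\le6L\ell/\tau$. Also $a[0,\ell)\le T$. By (E3), the number of distinct hubs visited before time $\ell$ is therefore at most
$$CK^3L^{5/2}\sqrt{\ell/\tau}.$$

Now split $[0,\ell)$ into *stretches* by starting a new stretch at every visit to $H$. Each stretch is a union of legs. By (E2) and (E1), it contains at most $CL$ times with $\xi_s=1$.

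Consider the stretches that begin at a given hub and contain a break. They begin in different phases, so there are at most $n$ of them. At most one stretch does not begin at a hub. Hence the number of legs being counted is at most
$$CnK^3L^{7/2}\sqrt{\ell/\tau}.$$

By (1), each of these legs contains at most $2D_{w-1}\sqrt{2\tau}$ breaks, so the factors of $\tau$ cancel. Sum over the $O(L)$ values of $\tau$, and use (1) once more for an initial leg that begins off $Q$. The number of phases is at most $CnK^3L^{9/2}D_{w-1}\sqrt\ell$. This is at most $D_w\sqrt\ell$ if $C_0$ is large enough. ∎

**Proof of Lemma 3:** Put $b=w+1$, and take a decomposition into nonempty bags of size at most $b$. Choose $x$ in the first bag and $z$ in the last. If $x=z$, this vertex is in every bag and $Q=\{x\}$ will do.

Otherwise send a unit current from $x$ to $z$. Let $V$ be its voltage, orient each edge along the current, and let $I_e\ge0$ be the current in $e$. Form a random path $\gamma$ from $x$ by leaving each vertex along an outgoing edge chosen in proportion to its current. The voltage decreases strictly along $\gamma$, the path ends at $z$, and $P[e\in\gamma]=I_e$. Define
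$$Q=\{u:P[u\in\gamma]\ge1/b\}.$$
Every bag meets every path from $x$ to $z$, so every bag meets $Q$. Deleting $Q$ therefore leaves bags of size at most $b-1$.

To prove linearity, suppose that $p=P[u,v\in\gamma]>0$ and $V(u)>V(v)$. Let $\theta_e$ be the conditional probability that $e$ lies on $\gamma$ between $u$ and $v$, given that both are on $\gamma$. Then $\theta$ is a unit flow from $u$ to $v$ with $0\le\theta_e\le I_e/p$. The voltage drop across $e$ is $I_e/c_e$, and these drops telescope along $\gamma$. By Thomson's principle,
$$R(u,v)\le\sum_e\frac{\theta_e^2}{c_e}\le\frac1p\sum_e\theta_e\frac{I_e}{c_e}=\frac{V(u)-V(v)}p.$$

For any $2b$ vertices of $Q$, the probabilities of lying on $\gamma$ sum to at least 2. By Bonferroni's inequality, some pair has $p\ge1/(2b^2)$. That pair satisfies $R(u,v)\le2b^2|V(u)-V(v)|$.

So a subset of $Q$ with mutual distances greater than $\varepsilon$ has fewer than $2b$ points in any voltage interval of length $\varepsilon/(2b^2)$. By (V), the voltages in a ball of radius $r\ge\varepsilon$ lie in an interval of length $2r$. The ball therefore contains at most $2b(4b^2r/\varepsilon+1)\le10b^3r/\varepsilon$ points of the subset. ∎

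For the Hub Lemma we kill the walk at a rate that depends on its position.

**Definitions:** Let $\kappa$ be a nonzero measure on $Q$. Join each $y$ to a new absorbing vertex $\partial$ by an edge of weight $\kappa(y)$. Let $g_\kappa(x,\cdot)$ be the voltage, zero at $\partial$, of a unit current from $x$ to $\partial$. This is the symmetric Green function. The probability of reaching $h$ from $x$ before $\partial$ is
$$u_\kappa(x,h)=\frac{g_\kappa(x,h)}{g_\kappa(h,h)}=E_x\prod_{s<T_h}\Big(1+\frac{\kappa(X_s)}{c_{X_s}}\Big)^{-1}.\tag{2}$$
We also have
$$\sum_yg_\kappa(x,y)\kappa(y)=1,\qquad g_\kappa(x,y)\ge u_\kappa(x,h)\,g_\kappa(h,y),\tag{3}$$
$$g_\kappa(h,y)\ge g_\kappa(h,h)-R(h,y).\tag{4}$$
Here (3) expresses conservation of current and the strong Markov property. Inequality (4) follows from (V) in the enlarged network, whose resistances are at most $R$.

The next proof adapts a covering argument of Barlow, Coulhon and Kumagai [BCK].

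**Lemma 5:** If $Q$ is $K$-linear, $x\in Q$ and $r>0$, then
$$1/g_\kappa(x,x)\le32K/r+\kappa(B(x,r)).$$

**Proof:** By Dirichlet's principle, $1/g_\kappa(x,x)$ is the minimum of $\mathcal E(f)+\sum_y\kappa(y)f(y)^2$ over functions with $f(x)=1$.

For $j\ge0$, consider the points of $Q$ whose distance from $x$ lies in $(2^jr,2^{j+1}r]$. A maximal separated subset gives a cover of them by at most $4K$ balls of radius $2^{j-1}r$, centered at such points.

For each center $y$, let $V$ be the voltage of a unit current from $x$ to $y$, with $V(y)=0$. Put $f_y=(2V/R(x,y)-1)^+$. Then $0\le f_y\le1$ and $f_y(x)=1$. By (V), $f_y$ vanishes on the ball around $y$. Since $\mathcal E(V)=R(x,y)$, we have $\mathcal E(f_y)\le4/(2^jr)$.

Let $f$ be the minimum of all the $f_y$, or $f=1$ if there are none. Then $f$ vanishes on $Q\setminus B(x,r)$, and $\mathcal E(f)\le\sum_y\mathcal E(f_y)\le32K/r$. ∎

**Proof of Lemma 4:** If $a=0$, any single vertex of $Q$ will do. Otherwise put $\mu(x)=c_xa(x)$ and $\rho(x)=g_\mu(x,x)$. Go through $Q$ in order of decreasing $\rho$. Make $x$ a hub unless $R(x,h)\le\rho(h)/2$ for some hub $h$ already chosen.

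*Part (a).* By (4), every $x\in Q$ has a hub $h$ with $u_\mu(x,h)\ge1/2$. Since $1+a\ge2^a$ on $[0,1]$, (2) gives $E_x2^{-a[0,T_H)}\ge1/2$. Hence
$$P_x\big[a[0,T_H)\ge2\big]\le2/3.$$
The same holds for $x\notin Q$, since the clock does not run before $T_Q$. The clock advances by at most 1 per step, so the strong Markov property gives $P_x[a[0,T_H)\ge3j]\le(2/3)^j$. Take $j=\lceil3L\rceil$.

*Part (b).* We may assume that there are at least two hubs. Tameness gives $N\le e^L$, so all resistances are at most $e^{2L}$. The first two hubs satisfy $R(h_1,h_2)>\rho(h_1)/2$, so every hub has $\rho(h)\le2e^{2L}$. Also $\rho(h)\ge1/(c_h+\mu(h))\ge1/2$. The hubs therefore fall into $O(L)$ classes of the form
$$H'=\{h\in H:\rho\le\rho(h)<2\rho\}.$$

Fix one class. Its members are at mutual distances greater than $\rho/2$. Put $r_0=128K\rho$. For $h\in H'$, Lemma 5 gives $\mu(B(h,r_0))\ge1/(4\rho)$. Choose a measure $\mu_h\le\mu$ on $B(h,r_0)$ of mass exactly $1/(4\rho)$. By linearity, each vertex lies in at most $256K^2$ of these balls, so
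$$\nu=\frac1{256K^2}\sum_{h\in H'}\mu_h\le\mu.$$
For $r\ge r_0$, only hubs in $B(h,2r)$ contribute to $\nu(B(h,r))$, and the class has at most $4Kr/\rho$ of them. Thus
$$\nu(B(h,r))\le\frac r{256K\rho^2}.$$

Put $\sigma=256K\sqrt m$ and $\kappa=\nu/\sigma^2$. Lemma 5 with $r=\sigma r_0$ gives
$$\frac1{g_\kappa(h,h)}\le\frac1{4\rho\sigma}+\frac1{2\rho\sigma}\le\frac1{\rho\sigma}.$$
Since $r_0\le\rho\sigma/2$, (4) shows that $g_\kappa(h,y)\ge\rho\sigma/2$ on $B(h,r_0)$. By (3), for every $x$,
$$1=\sum_yg_\kappa(x,y)\kappa(y)\ge\frac1{256K^2\sigma^2}\sum_{h\in H'}u_\kappa(x,h)\cdot\frac{\rho\sigma}2\cdot\frac1{4\rho}.$$
So $\sum_{h\in H'}u_\kappa(x,h)\le CK^3\sqrt m$.

On the other hand $\kappa(y)/c_y\le a(y)/\sigma^2$, so (2) gives
$$u_\kappa(x,h)\ge e^{-m/\sigma^2}P_x\big[a[0,T_h)\le m\big]\ge\tfrac12P_x\big[a[0,T_h)\le m\big].$$
Let $Y$ be the count in (b). Summing over the classes, $E_xY\le CK^3L\sqrt m$ for every $x$. By Markov's inequality, there is a positive integer $q\le CK^3L\sqrt m$ with $P_x[Y\ge q]\le1/e$ for every $x$. Restarting the walk after each $q$ newly discovered hubs gives $P_x[Y\ge jq]\le e^{-j}$. Take $j=\lceil L\rceil$. ∎

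**Comment:** The learner appears only in Lemma 1. That proof is unchanged if every visit to $x$ draws a fresh example from a distribution depending on $x$. So Theorem 1 also holds for such hidden Markov environments.

## 4 The Binary Tree Case

**Theorem 2:** There are absolute constants $c,B>0$ with the following property. For every sufficiently large $t$ there are a weighted tree of maximum degree 3, a starting vertex and a list of hypotheses, with $\Lambda\le(\log t)^B$ and $\log N=O(\log t\log\log t)$, on which the strict Occam algorithm makes at least $ct$ expected mistakes in $t$ steps.

The walk we construct behaves like a depth-first search. The path into a finished subtree has been crossed twice, while the path into the current subtree has been crossed once. Leaves attached along these paths make the difference visible in the set of visited vertices. We order the hypotheses so that the first consistent one locates the current subtree and is wrong at all its unvisited bottom leaves.

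**The tree:** For a large integer $J$, put
$$m=\lceil50\log(96J)\rceil,\qquad\lambda=2^{60},\qquad M=(2\lambda)^m,\qquad\omega_j=(M/2)^j.$$
Let $\Delta$ be the least integer for which $U=(3/2)^\Delta$ is at least $M^2$. Then $M$, $U$ and $2^\Delta$ are all $J^{O(1)}$.

Certain vertices are *junctions*, with levels from $J$ down to 0. The starting vertex $o$ is the root. It is joined only to the single junction of level $J$, by an edge of weight $\omega_J$. For $0\le j<J$, the following hangs below each junction of level $j+1$.

- A complete binary tree with $M$ leaves, called a *fan*, is rooted at the junction. All its edges have weight $M^2\omega_j$.
- From each leaf $u_0$ of the fan descends a *channel* $u_0,u_1,\dots,u_{m+1}$. The edge $u_ru_{r+1}$ has weight $\lambda^{m-r}\omega_j$. The vertex $u_{m+1}$ is a junction of level $j$, called a *successor* of the junction above.
- Each of $u_1,\dots,u_m$ has a pendant leaf, called a *flag*. The edge to the flag weighs as much as the two channel edges at that vertex together.

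Finally, each junction of level 0 is the root of a complete binary tree of depth $\Delta$, whose edges at depth $d=1,\dots,\Delta$ have weight $(3/4)^d$. We call its leaves *tips*.

**The list:** A hypothesis is specified by

- a chain of junctions $y_J,\dots,y_0$, each a successor of the one before;
- for each $j\ge1$, a set $S_j$ of successors of $y_j$ other than $y_{j-1}$;
- a set $S_0$ of tips below $y_0$;
- for each $j<J$, a set $F_j$ of at most $0.65m$ flags on the channel into $y_j$.

It contains every vertex except the successors of $y_j$ outside $S_j\cup\{y_{j-1}\}$, the tips below $y_0$ outside $S_0$, and the flags on the channel into $y_j$ outside $F_j$.

Order the hypotheses lexicographically by the *key* $(|S_J|,\dots,|S_1|,|S_0|)$, breaking ties arbitrarily, and put $[N]$ last. Then $\log k=J^{O(1)}$ and $\log N=O(J\log J)$.

**Definition:** Let $x$ be a tip, and let $y_J,\dots,y_0$ be the junctions above it. A walk between $o$ and $x$, in either direction, is *good* if

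(i) it visits $x$ only once;

(ii) for each $j<J$, it visits at most $0.65m$ flags on the channel into $y_j$;

(iii) for each $j<J$ and each visited successor of $y_{j+1}$ other than $y_j$, it visits more than $0.65m$ flags on the channel into that successor.

**Lemma 6:** If $X_0,\dots,X_s$ is a good walk from $o$ to a tip, then the strict algorithm makes a mistake at time $s$.

**Lemma 7:** For every tip $x$, we have $P_x[X_0,\dots,X_{T_o}\text{ is good}]\ge1/8$ and $E_xT_o\le100\cdot2^JU$.

The theorem follows from these lemmas by path reversal, a device also used in [AV]. Let $t\ge t_J=1600\cdot2^JU$. By Lemma 7 and Markov's inequality, the walk from a tip to $o$ is good and takes at most $t$ steps with probability at least $1/16$. A path from $o$ to $x$ has $c_x/c_o$ times the probability of its reversal. There are $M^J2^\Delta$ tips, each with $c_x=(3/4)^\Delta$. So Lemma 6 gives
$$E_o[\text{number of mistakes in }t\text{ steps}]\ge\frac1{16}\sum_{\text{tips }x}\frac{c_x}{c_o}=\frac{2^JU}{16}.$$
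Given $t$, take the largest $J$ with $t_J\le t$. For large $J$, raising $J$ by one raises $m$ by at most one, so $t_{J+1}/t_J$ is bounded. The right side is therefore at least $ct$. Also $J\le\log_2t$, and (6) below gives $1/\pi_o\le20\cdot2^JU\le t$. The bounds on $\Lambda$ and $N$ follow.

**Proof of Lemma 6:** Form the hypothesis whose chain $y_J,\dots,y_0$ lies above $x=X_s$, and whose sets $S_j$ and $F_j$ list exactly the eligible vertices visited before time $s$. It is in the list by (ii), and it is consistent with $X_0,\dots,X_{s-1}$. So the hypothesis held at time $s-1$, whose data we mark with primes, has a key no larger.

We have $y'_J=y_J$. Suppose that $j\ge1$, that $y'_j=y_j$, and that the two keys agree in the entries preceding $|S_j|$. Then $|S'_j|\le|S_j|$. But $S'_j\cup\{y'_{j-1}\}$ must contain all $|S_j|+1$ visited successors of $y_j$. Hence $|S'_j|=|S_j|$, and $y'_{j-1}$ has been visited. The visited flags on its channel lie in $F'_{j-1}$, so there are at most $0.65m$ of them. By (iii), $y'_{j-1}=y_{j-1}$.

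By induction, $y'_0=y_0$ and $|S'_0|\le|S_0|$. Consistency gives $S'_0\supseteq S_0$, so the two sets are equal. By (i), $x\notin S_0$, so time $s$ is a mistake. ∎

**Proof of Lemma 7:** Write $x\wedge y$ for the lowest common ancestor. On a tree, the walk from $x$ visits $y$ an expected $c_yR(x\wedge y,o)$ times before $T_o$. It therefore steps from $y$ to $y'$ an expected $c_{yy'}R(x\wedge y,o)$ times.

*Resistances.* A channel into level $j$ has resistance at most $1.5/\omega_j$. The path through the fan above it has resistance at most $1/(M\omega_j)$. Let $y$ be any junction of level $j$ and, if $j<J$, let $u_0$ be the top of its channel. Downward induction on $j$ gives
$$R(y,o)\le\frac2{\omega_j},\qquad R(u_0,o)\le\frac5{M\omega_j}.\tag{5}$$
It follows that $R(x,o)\le2+\sum_{d=1}^\Delta(4/3)^d\le4/c_x$. So (i) has probability $1/(c_xR(x,o))\ge1/4$.

*Flags.* Erase all round trips to flags, and call what remains the *skeleton*. Given the skeleton, the flags are visited independently. The flag at $u_r$ is visited with probability $1-2^{-n_r}$, where $n_r$ is the number of skeleton visits to $u_r$.

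Fix $j<J$ and consider the channel into $y_j$. Each skeleton step from $u_1,\dots,u_m$ goes down with probability $1/(\lambda+1)$. Each edge is crossed upward at most once more than downward. So until $u_0$ is reached, the upward steps from these vertices never outnumber the downward ones by more than $m$. If there are more than $1.1m$ such steps, then more than $m/20$ of the first $\lfloor1.1m\rfloor+1$ go down. This has probability at most $2^{2m}\lambda^{-m/20}=2^{-m}$.

By (5), the probability of ever stepping from $u_0$ back to $u_1$ before $T_o$ is at most $5\lambda^m/M=5\cdot2^{-m}$. Outside these two events $\sum n_r\le1.1m$, so the conditional mean number of visited flags is at most $0.55m$. By Hoeffding's inequality, the number then exceeds $0.65m$ with probability at most $e^{-m/50}$.

Now take any other successor of $y_{j+1}$. Its channel branches away from $x$ inside the fan. By (5), the last edge of that channel is crossed downward with probability at most $5/M$. So on average at most 5 other successors are visited. For each of them the walk crosses the channel in both directions, so every $n_r\ge2$, and each flag is visited with conditional probability at least $3/4$. By Hoeffding's inequality, (iii) fails at this level with probability at most $5e^{-m/50}$.

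Altogether, (ii) or (iii) fails with probability at most $12Je^{-m/50}\le1/8$. The walk is therefore good with probability at least $1/8$.

*Time.* Let $W_j$ be the total edge weight below a junction of level $j$. Then $W_0\le3U$. A channel into level $j$ weighs at most $6\lambda^m\omega_j\le M^2\omega_j$, flags included. So $W_{j+1}\le M(W_j+3M^2\omega_j)$, which gives
$$W_j/\omega_j+6M^2\le2^j(W_0+6M^2)\le9\cdot2^jU.\tag{6}$$

Let $W(e)$ be the weight of $e$ together with all edges below it. Summing the expected numbers of visits gives $E_xT_o\le2\sum_eW(e)/c_e$, over the edges between $x$ and $o$. The contributions to $\sum_eW(e)/c_e$ are at most

- $6U$ from the edges below $y_0$;
- $20\cdot2^jU$ from the channel into $y_j$;
- $9\cdot2^jU$ from the fan above that channel;
- $10\cdot2^JU$ from the edge at $o$.

These total at most $45\cdot2^JU$, as required. ∎

## 5 The Classification

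A family of graphs is *closed under topological minors* if it contains $G'$ whenever one of its members has a subdivision of $G'$ as a subgraph. Every minor-closed family is of this kind. So is the family of graphs of maximum degree at most $d$, and so is any intersection of such families. By a *binary tree* we mean a tree of maximum degree at most 3.

Fix a constant $B\ge2$ at least as large as in Theorem 2. Let $m_{\mathcal F}(t)$ be the supremum of the expected number of mistakes in $t$ steps. The supremum is over all connected graphs in $\mathcal F$, all weights, starts and lists with $\Lambda\le(\log t)^B$, and all Occam algorithms.

**Theorem 3:** Let $\mathcal F$ be closed under topological minors. As $t\to\infty$, with constants depending on $\mathcal F$ and $B$:

1. If $\mathcal F$ omits some path, then $m_{\mathcal F}(t)\le(\log t)^{O(1)}$.
2. If $\mathcal F$ contains every path but omits some binary tree, then $\Omega(\sqrt t)\le m_{\mathcal F}(t)\le\sqrt t\,(\log t)^{O(1)}$.
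3. If $\mathcal F$ contains every binary tree, then $m_{\mathcal F}(t)=\Theta(t)$.

The same statements hold if only the strict algorithm is considered.

**Proof:** In case 1 there is a $d$ such that no graph in $\mathcal F$ contains a path on $d+1$ vertices. A depth-first search tree of such a graph has at most $d$ levels. We claim that every walk has $\varphi_n\le(n+1)^d-1$.

At most $n$ phases visit the root. The others form at most $n+1$ runs of consecutive phases. Each run stays in the subtree of one child of the root, because no edge joins two of these subtrees. The claim follows by induction on $d$. With Lemma 1, it gives $\Lambda^{O(d)}$ expected mistakes.

In case 2, let $F$ be an omitted binary tree. A minor of maximum degree at most 3 is also a topological minor [Di], so no graph in $\mathcal F$ has $F$ as a minor. A graph with no minor isomorphic to a forest $F$ has pathwidth at most $|V(F)|-2$ [BRST]. Theorem 1 now gives the upper bound, and the line of Section 2 gives the lower bound.

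Case 3 is Theorem 2. ∎

On graphs of bounded pathwidth we also obtain the transfer of learnability that Aldous and Vazirani were after.

**Corollary:** Suppose a concept class is learnable in polynomial time in Valiant's model. Let $p\ge2$ be a known bound on the length of an example and the size of the target. There is a randomized on-line learner whose first $t$ steps take expected time polynomial in $p$ and $t$, and which makes at most
$$\sqrt t\,\big(w+p+\log(tN/\pi_i)\big)^{O(w+1)}$$
expected mistakes in every environment of pathwidth at most $w$. The implied constant depends only on the class. The learner needs no knowledge of the environment.

**Proof:** Schapire [Sc] showed that every such class has a randomized polynomial-time algorithm which, given $m$ labeled examples, finds with probability at least $1/2$ a consistent hypothesis of size polynomial in $p$ and $\log m$. The hypothesis can be evaluated in polynomial time, so we can repeat the algorithm until it succeeds.

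Do this on all the examples seen, at time 0 and after each mistake. For the first $t$ steps this is an Occam algorithm on a fixed list with $\log k$ polynomial in $p$ and $\log t$. Apply Theorem 1. ∎

For fixed $w$, the average error thus falls below $\varepsilon$ after a number of steps polynomial in $p$, $\log(N/\pi_i)$ and $1/\varepsilon$.

## 6 Discussion

The dependence on pathwidth in Theorem 1 cannot be improved by much. When $\Lambda$ is polylogarithmic in $t$, the theorem gives $t^{1/2+o(1)}$ mistakes for all $w=o(\log t/\log\log t)$. The trees of Theorem 2 have pathwidth $O(\log t\log\log t)$ and force $\Omega(t)$ mistakes. So the width at which Occam algorithms break down is $\log t$, up to factors of $\log\log t$. We have not determined the best power of $\Lambda$ for fixed $w$, nor whether $\log N$ can be removed from $\Lambda$.

Theorem 2 uses the freedom to choose weights. A classification for simple random walk on unweighted graphs may look different.

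Theorem 2 is also a statement about Occam algorithms only. A majority vote of the consistent hypotheses makes at most $\log_2k$ mistakes on any sequence [Li]. But if one-way functions exist, some efficiently learnable classes have no efficient learner with a polynomial mistake bound [Bl]. It would be interesting to know whether some other efficient use of a learner for Valiant's model extends the Corollary, with polynomial overhead, to all trees or to all planar graphs.
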